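\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,float}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Var}{\operatorname{Var}}
\title{An All-or-Nothing Disclosure Threshold for Federated Ensemble Clustering in a High-Dimensional Gaussian Mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated one-shot ensemble clustering (FONT) applies the model fitted at each site to the subjects of all sites. Its accuracy theory lets the number of sites $M$ grow, and its privacy rests on releasing only fitted models and either labels or tables of cluster sizes. We construct an example in which the number of sites at which these tables disclose the records can be found exactly. The data follow a balanced, well-separated mixture of spherical Gaussians in dimension $p$, with subexponential total sample size. Each local model has one spare cluster, obtained by K-means at large sites or by balanced bisection at sites of equal size. A target site with $n_0$ subjects, where $n_0\to\infty$ and $n_0=o(p)$, releases only a finite-precision model and its cluster sizes under each model. The threshold is $M=2n_0p$. Below it by any constant factor, no procedure has asymptotically smaller average error than guessing the class means. Above it by any constant factor, an exhaustive search recovers almost all records of the site with vanishing relative error, even from counts perturbed by $o(\sqrt{n_0})$. The underlying theorem also gives the sharp sample size for learning a sum of $n$ random sign units when $1\ll n\ll p$.
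\end{abstract}

\section{Introduction}

Multi-institutional studies often cannot pool their records, so they exchange summaries instead. For clustering, the FONT algorithm of Duan et al.\ \cite{duan} lets each of $M$ sites broadcast a fitted model. Every site labels its own subjects under all the models, and an analytical center combines the results. The labels are regarded in \cite{duan} as carrying no information about the original features, and a table of fitted cluster sizes is offered as another form of release.

The guarantees in \cite{duan} are limits as $M\to\infty$, and the only upper restriction is $M=o(N^2)$, where $N$ is the total sample size. That paper also recommends large ensembles and reports that fitting too many local clusters does little harm. However, every new model is one more question asked about the same subjects. It is therefore natural to ask how far the ensemble can be enlarged before the answers determine the records.

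Existing work related to this question falls into three groups. The first studies reconstruction from counts. Dinur and Nissim \cite{dn} showed that sufficiently many subset counts with error $o(\sqrt n)$ reveal almost all of $n$ private bits, and \cite{krsu} obtained related results for contingency tables. These attacks recover one hidden attribute of subjects whose identities or other attributes are known. Whole records have been reconstructed empirically from census tables \cite{dick}. In federated clustering, cluster counts are known to reveal the class composition of a site \cite{park}, while the exchange of labels continues to be used as a form of protection \cite{belucci}. The second group, one-bit compressed sensing \cite{jacques,pv}, recovers a vector from the sides of random hyperplanes on which it lies. It needs the signs of each subject separately, which a table does not provide. The third group studies the learning of sums of sign units, known as committee machines. Statistical physics predicts that individual units become learnable at a sample size proportional to the number of weights \cite{schwarze}. The formula in \cite{aubin} is for a fixed number of units, and the analysis of wide networks at this sample size in \cite{barbier} is heuristic. We know of no earlier proof of a sharp recovery threshold for a growing number of sign units.

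In this paper, we prove such a threshold and use it to locate the limit of FONT's protection in a Gaussian mixture. A local model with one spare cluster cuts a true class by a uniformly oriented hyperplane near its mean. A table then reports how many subjects lie on each side. For $n$ subjects of one class, with $n\to\infty$ and $n=o(p)$, we show that $(2-\eta)np$ such counts reveal asymptotically nothing about a typical record, for every fixed $\eta>0$. In contrast, $(2+\eta)np$ counts reveal almost all records to a computationally unrestricted center. The lower bound is the harder half, since counting bits rules out reconstruction only up to order $np/\log n$ counts. We follow the conditional moment approach used for all-or-nothing transitions with discrete priors \cite{rxz,nwz}. The additional ingredient is a sharp bound on the probability that two different data sets give the same count, which holds however the two data sets are aligned.

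Section \ref{sec:method} introduces the count model, the reconstruction algorithm and the threshold. Section \ref{sec:font} applies the result to FONT with fitted K-means models. Section \ref{sec:discussion} discusses limitations. All proofs are in the Supplementary Material that follows.

\section{Method}\label{sec:method}

\subsection{Problem set-up}

Consider the $n$ subjects of one class at a target site. Their records are $X_i=\mu+z_i$, where $z_1,\dots,z_n$ are independent $N(0,I_p)$ vectors forming the rows of a matrix $Z$. If a local model places two centers $c^+$ and $c^-$ in this class, the nearest-center rule sends subject $i$ to $c^+$ when $u^\top z_i>b$, where
\begin{equation}\label{eq:ub}
u=\frac{c^+-c^-}{\|c^+-c^-\|},\qquad b=u^\top\Big(\frac{c^++c^-}{2}-\mu\Big).
\end{equation}
This leads to the \emph{count model}
\begin{equation}\label{eq:count}
S_m=\sum_{i=1}^n\I(u_m^\top z_i>b_m),\qquad m\in[M].
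\end{equation}
Here $U=(u_1,\dots,u_M)$ consists of independent uniform unit vectors, independent of $Z$, and the offsets $b_m$ are deterministic. Throughout, limits are taken with
\begin{equation}\label{eq:regime}
n\to\infty,\qquad n/p\to0,\qquad \beta:=\max_m|b_m|\to0.
\end{equation}
Section \ref{sec:font} derives this model from actual local fits.

Counts do not order the subjects, so we measure reconstruction error by
\[
L(\widehat Z,Z)=\min_{\sigma}\frac1{np}\sum_{i=1}^n\|\widehat z_{\sigma(i)}-z_i\|^2,
\]
where $\sigma$ ranges over permutations. Guessing the class mean for every subject gives $L\to1$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\varphi$ for the standard normal density and $\bar\Phi$ for its upper tail.

\subsection{Reconstruction algorithm}

Let $\varepsilon_n=(n/p)^{1/4}$. Let $\mathcal W$ be the set of $n\times p$ matrices $W$ with unit rows $w_i$ and $\|WW^\top-I\|\le\varepsilon_n$. Define
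\[
f_W(u)=\frac1{\sqrt n}\sum_{i=1}^n\sign(w_i^\top u),\qquad
F_m=\frac{2\{S_m-n\bar\Phi(b_m)\}}{\sqrt n}.
\]
When $w_i=z_i/\|z_i\|$, the standardized count $F_m$ is close to $f_W(u_m)$. Algorithm \ref{alg} fits this relation by least squares over a finite set.

\begin{algorithm}[H]
\caption{Reconstruction from cluster sizes}\label{alg}
\textbf{Input} Normals $u_m$; approximations $\widehat F_m$ to $F_m$; resolution $\epsilon\in(0,1)$.\\
\textbf{Output} Estimated residuals $\widehat Z$.
\begin{algorithmic}[1]
\State Fix, without using the data, a maximal subset $\mathcal N\subset\mathcal W$ that is $\epsilon$-separated in operator norm.
\State Find $\widehat W\in\mathcal N$ minimizing $\sum_m\{\widehat F_m-f_W(u_m)\}^2$.
\State Return $\widehat Z=\sqrt p\,\widehat W$.
\end{algorithmic}
\end{algorithm}

Intuitively, there are about $\epsilon^{-np}$ candidates. Moving every record by an angle $\epsilon$ flips about $\epsilon n$ labels, in both directions, and so changes $f_W$ by about $\sqrt\epsilon$. A wrong candidate matches all the counts this closely with probability about $\epsilon^{M/2}$. The two exponents balance at $M=2np$.

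\subsection{The disclosure threshold}

The following theorem shows that this calculation is exact, and that no other procedure gains anything before that point.

\begin{thm}\label{thm:count}
Consider the count model \eqref{eq:count} under \eqref{eq:regime}.
\begin{enumerate}
\item Suppose $M\le\alpha np$ for a constant $\alpha<2$. Let $V$ be any random element such that $(U,V)$ is independent of $Z$. Let $\Xi$ be any function of $(Z,U,V)$ with values in a set of size $e^{o(np)}$. Then, for every list $\mathcal L$ of $e^{o(p)}$ unit vectors computed from $(U,V,S,\Xi)$,
\[
\frac1n\sum_{i=1}^n\max_{e\in\mathcal L}\cos^2\angle(e,z_i)\to0
\]
in probability. In particular, every estimator based on these data has $L(\widehat Z,Z)\ge1-o_P(1)$.
\item Suppose $M\ge\alpha np$ for a constant $\alpha>2$, and $M^{-1}\sum_m(\widehat F_m-F_m)^2\to0$ in probability. There is an absolute constant $C$ such that, for every fixed $\epsilon\in(0,1)$, Algorithm \ref{alg} satisfies
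\[
L(\widehat Z,Z)\le C\epsilon^{1-2/\alpha}
\]
with probability tending to one. Hence $L(\widehat Z,Z)\to0$ in probability if $\epsilon\to0$ slowly enough.
\end{enumerate}
\end{thm}

Part 1 allows a well-informed center. It may know all records outside the group through $V$, receive $o(np)$ arbitrary bits about the group through $\Xi$, and make subexponentially many guesses. Almost every residual is still nearly orthogonal to all its guesses.

Part 2 places no distributional assumption on the errors in $\widehat F_m$. It covers any rounding or perturbation of the counts with root mean square $o(\sqrt n)$. This tolerance has the best possible order, since a perturbation of size $O(\sqrt n)$ can replace every count by $n\bar\Phi(b_m)$.

When all offsets are zero, the data are noiseless evaluations of a two-layer network with $n$ random sign units and equal output weights. The theorem then says that its units become recoverable at exactly two observations per weight.

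\begin{remark}
Labels linked by pseudo identification numbers disclose records much sooner. The standard one-bit estimator (see \cite{pv})
\[
\widehat z_i=\frac{p\sqrt{\pi/2}}{M}\sum_m\sign(u_m^\top z_i-b_m)\,u_m
\]
has conditional variance at most $\pi p^2/(2M)$ and mean squared conditional bias $o(p)$. Its relative squared error is therefore at most $\pi p/(2M)+o(1)$. Replacing labels by tables delays disclosure by a factor of order $n$.
\end{remark}

\section{Application to FONT with K-means local models}\label{sec:font}

We use the Gaussian mixture from the simulation study of \cite{duan}, with a fixed number $K$ of classes:
\[
X\mid Y=k\sim N(\mu_k,I_p),\qquad \min_{k\ne l}\|\mu_k-\mu_l\|>16\sqrt{Kp}.
\]
There are a target site and $M$ other sites, with $N$ subjects in total. Within each site the classes have equal sizes. The target has $n$ subjects per class and $n_0=Kn$ subjects in all, where $n\to\infty$ and $n=o(p)$. Each of the other sites fits $K+1$ centers, under one of two designs.
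\begin{itemize}
\item \textbf{Large sites.} The smallest size of these sites, divided by $p$, tends to infinity, and $\log N=o(p)$. Each site minimizes the K-means objective with $K+1$ centers.
\item \textbf{Equal sites.} Every site has $n_0$ subjects, $n$ is even and $\log N=o(n)$. Each site minimizes the K-means objective with $K$ centers and picks one cluster uniformly at random. It divides that cluster into the two equal halves with the smallest within-half sum of squares, and reports the $K+1$ means.
\end{itemize}
The target broadcasts any model of its own, encoded in $o(n_0p)$ bits. For example, it may send $K+1$ centers with a fixed number of bits per coordinate. For every model, it then reports how many of its subjects are nearest to each center, and it releases nothing else. We apply $L$ to all $n_0$ target records, with normalization $n_0p$.

\begin{thm}\label{thm:font}
Under either design, the following hold for every constant $\eta>0$.
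\begin{enumerate}
\item If $M\le(2-\eta)n_0p$, every estimator of the target's records has loss at least $1-o_P(1)$. This holds even if the center knows the class means and all records of the other sites.
\item If $M\ge(2+\eta)n_0p$, an estimator using only $n$, the broadcast centers and the target's tables has loss $o_P(1)$. This remains true when the table entries are perturbed with root mean square $o(\sqrt{n_0})$.
\end{enumerate}
\end{thm}

The threshold is twice the number of entries in the target's data matrix, whatever the value of $K$. In the equal-sites design any site can be the target, so Part 2 gives the reconstruction of all but a vanishing fraction of all $N$ records. Since $M\le N$, this happens within the range of $M$ allowed in \cite{duan}.

\begin{remark}
The disclosure is not caused by poor clustering. The proof shows that, with probability tending to one, none of the $M$ models puts subjects of different classes together. If these sites fitted exactly $K$ centers, their models would elicit only the class sizes. The spare center alone causes the leak.
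\end{remark}

\section{Discussion}\label{sec:discussion}

We have shown that enlarging a federated ensemble can turn tables that reveal almost nothing into tables that reveal almost everything, and we have located the transition exactly in a Gaussian mixture. The result does not concern the accuracy theorems of \cite{duan}. It limits the number of sites for which they can be combined with the claim that records are protected.

We analyzed one-way tables because they are the least informative reading of the release described in \cite{duan}. Computing FONT's agreement matrix involves two-way tables, and its ensemble matrix involves the joint labels. Both determine the one-way tables, so Part 2 of Theorem \ref{thm:font} applies to them. Part 1 does not, and the threshold for two-way tables remains open.

There are other limitations. The results are asymptotic and need $n_0=o(p)$. Algorithm \ref{alg} takes exponential time, and we do not know whether an efficient method reaches the threshold. Finally, Part 1 is a statement about a typical subject under the Gaussian model. It is not a differential privacy guarantee and does not protect every individual.

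\appendix
\section*{Supplementary Material}

Constants $c,C>0$ may change from line to line. We use standard Gaussian concentration, covering and random matrix bounds from \cite{vershynin}.

\section{Gaussian approximations}

Given $Z$, let $W$ have rows $w_i=z_i/\|z_i\|$. Call $Z$ \emph{typical} if $W\in\mathcal W$ and $\sum_i(\|z_i\|/\sqrt p-1)^2\le\varepsilon_n$. We have $\|ZZ^\top/p-I\|=O_P(\sqrt{n/p})$, and the sum has mean at most $2n/p$. Thus $Z$ is typical with probability tending to one.

Let $\gamma\sim N(0,I_p)$ and $v=1-2/\pi$. For $W\in\mathcal W$, separate the linear part of $f_W$ by writing
\[
\ell_W=\sqrt{\frac{2}{\pi n}}\sum_iw_i,\qquad
g_W(\gamma)=\frac{f_W(\gamma)-\ell_W^\top\gamma}{\sqrt v}.
\]
Then $\|\ell_W\|\le1$ for large $n$, and $g_W$ is uncorrelated with every linear function of $\gamma$. The arcsine formula for the correlation of two signs gives
\[
\E g_Wg_{W'}=\rho(W,W'):=\frac1n\sum_{i,j}r(w_i^\top w_j'),\qquad
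r(q)=\frac{\arcsin q-q}{\pi/2-1}.
\]
The power series of $r$ has only odd powers of degree at least three, with nonnegative coefficients summing to one. Hence $|r(q)|\le|q|^3$ and $\rho(W,W)=1+O(\varepsilon_n^3)$. Uniformly on $\mathcal W$, therefore,
\begin{equation}\label{eq:dist}
d(W,W')^2:=\E(f_W-f_{W'})^2=\|\ell_W-\ell_{W'}\|^2+2v\{1-\rho(W,W')\}+o(1).
\end{equation}

\begin{lemma}\label{lem:gauss}
Under \eqref{eq:regime}, the following hold.
\begin{enumerate}
\item[(a)] Let $u$ be a uniform unit vector. On any subspace of dimension $k\le2n+1$, the density of the projection of $\sqrt p\,u$ is at most $1+o(1)$ times the standard Gaussian density, uniformly. In particular, the total variation distance between the two laws is $o(1)$.
\item[(b)] Let $F$ be the standardized count with offset $b$ and with $u$ replaced by $\gamma/\sqrt p$. Then $\E\{F-f_W(\gamma)\}^2\to0$, uniformly over typical $Z$ and $|b|\le\beta$.
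\item[(c)] Fix functions $\chi_1,\chi_2$ that are centered and square integrable under $N(0,1)$. For any sequences $W,W'\in\mathcal W$, put
\[
Q=n^{-1/2}\sum_i\{\chi_1(w_i^\top\gamma)+\chi_2(w_i'^\top\gamma)\}.
\]
If $\Var Q\to\sigma^2$, then $Q$ converges in law to $N(0,\sigma^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the calculation of Diaconis and Freedman \cite{df}. The density ratio at $x$ is
\[
\frac{\Gamma(p/2)(2/p)^{k/2}}{\Gamma((p-k)/2)}\Big(1-\frac{\|x\|^2}{p}\Big)_+^{(p-k-2)/2}e^{\|x\|^2/2}.
\]
It is largest at $\|x\|^2=k+2$, where Stirling's formula gives $(1-k/p)^{-1/2}(1+o(1))$.

For the other parts, let $y_i$ be jointly Gaussian standard normal variables with correlation matrix $R$. Entrywise powers of $R$ have norm at most $\|R\|$, so expansion in Hermite polynomials gives
\begin{equation}\label{eq:var}
\Var\sum_i\chi_i(y_i)\le\|R\|\sum_i\Var\chi_i(y_i).
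\end{equation}

For (b), put $y_i=w_i^\top\gamma$ and $a_i=b\sqrt p/\|z_i\|$. Then
\[
F-f_W=\frac2{\sqrt n}\sum_i\big\{\I(y_i>a_i)-\I(y_i>0)-\bar\Phi(b)+\tfrac12\big\}.
\]
Its variance is $O(\beta)$ by \eqref{eq:var}. Its mean has absolute value at most $n^{-1/2}\sum_i|a_i-b|=O(\beta\sqrt{\varepsilon_n})$.

For (c), the Gram matrix of the $2n$ rows has norm at most $4$. By \eqref{eq:var} and approximation in $L^2$, it suffices to treat smooth $\chi_1,\chi_2$ with bounded first and second derivatives. In that case $\|\nabla Q\|\le C$ and $\|\nabla^2Q\|\le C/\sqrt n$. By \cite[Theorem 2.2]{chatterjee}, the total variation distance from $Q$ to the normal law with the same mean and variance is at most
\[
2\sqrt5\,(\E\|\nabla Q\|^4)^{1/4}(\E\|\nabla^2Q\|^4)^{1/4}/\Var Q.
\]
This tends to zero when the limiting variance is positive. When it is zero, the claim follows from Chebyshev's inequality.
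\end{proof}

Part (c) holds for arbitrary sequences. By passing to subsequences, we may therefore use it uniformly over $W,W'\in\mathcal W$.

\section{Proof of Theorem \ref{thm:count}, Part 2}

Write $\|\cdot\|_M$ for the root mean square over the $M$ hyperplanes. Lemma \ref{lem:gauss}(a,b), Markov's inequality and the assumption on $\widehat F$ give $\|\widehat F-f_W\|_M=o_P(1)$. The probability bounds below are conditional on a typical $Z$ and uniform in it. The functions $f_W$ depend only on direction, so they have the same joint law under $u$ and under $\gamma$. A volume comparison gives $|\mathcal N|\le(5/\epsilon)^{np}$.

\emph{Some candidate fits well.} Choose $W^*\in\mathcal N$, depending only on $W$, with $\|W-W^*\|\le\epsilon$. Then $\|\ell_W-\ell_{W^*}\|\le\epsilon$. The angle between $w_i$ and $w_i^*$ is at most $\pi\epsilon/2$, so $1-r(w_i^\top w_i^*)\le C\epsilon$. For large $n$ we also have $\|WW^{*\top}-I\|\le3\epsilon$, so the off-diagonal terms change $\rho(W,W^*)$ by at most $(3\epsilon)^3$. By \eqref{eq:dist}, $d(W,W^*)^2\le C_1\epsilon$ for an absolute constant $C_1$.

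Since $(f_W-f_{W^*})^2\le4n$ and $M/n\to\infty$, Chebyshev's inequality gives $\|f_W-f_{W^*}\|_M^2\le2C_1\epsilon$ with probability tending to one. By the definition of $\widehat W$,
\[
\|f_{\widehat W}-f_W\|_M\le\|f_{W^*}-f_W\|_M+2\|\widehat F-f_W\|_M.
\]
Hence $\|f_{\widehat W}-f_W\|_M^2\le3C_1\epsilon$ with probability tending to one.

\emph{No distant candidate fits well.} Put $\tau=6e^{3C_1}\epsilon^{1/2-1/\alpha}$. Uniformly over $W'\in\mathcal N$ with $d(W,W')\ge\tau$, Lemma \ref{lem:gauss}(c) gives, for large $n$,
\[
\E\exp\{-(f_W-f_{W'})^2/\epsilon\}\le(1+2\tau^2/\epsilon)^{-1/2}+o(1)\le\sqrt\epsilon/\tau.
\]
By Markov's inequality and a union bound, the probability that some such $W'$ has $\|f_W-f_{W'}\|_M^2\le3C_1\epsilon$ is at most
\[
(5/\epsilon)^{M/\alpha}\big(e^{3C_1}\sqrt\epsilon/\tau\big)^M\le2^{-M}.
\]
Thus $d(W,\widehat W)<\tau$ with probability tending to one.

\emph{A close function has close rows.} Let $a_i=\max_j(w_i^\top\widehat w_j)_+$. Since $r(q)\le q_+^3$ and $\sum_j(w_i^\top\widehat w_j)^2\le1+\varepsilon_n$, we have $\rho(W,\widehat W)\le(1+\varepsilon_n)n^{-1}\sum_ia_i$. By \eqref{eq:dist},
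\[
\frac1n\sum_i(1-a_i)\le\frac{\tau^2}{2v}+o(1).
\]
Match each $i$ with $a_i>0.9$ to a maximizing $j$. This is injective, because a matched pair is at distance less than $1/2$ and distinct rows of $W$ are at distance more than $1$. Complete the matching arbitrarily. Subject $i$ then has squared error at most $40(1-a_i)$ in direction. Finally, $\sum_i\|z_i/\sqrt p-w_i\|^2\le\varepsilon_n$, so $L(\widehat Z,Z)\le C\tau^2$ for large $n$. \qed

\section{The probability that two data sets give the same count}

Lemma \ref{lem:gauss} describes counts on the scale $\sqrt n$, whereas the center sees exact integers. The next lemma controls the finer scales. It needs fresh noise in only a small fraction of the directions, and those directions may be arbitrary. The proof starts with the classical device of squaring a characteristic function.

\begin{lemma}\label{lem:cf}
Let $y\sim N(0,R)$ in $\R^n$, where $R$ has unit diagonal and $I/2\preceq R\preceq2I$. Let $\mathcal F$ be generated by variables jointly Gaussian with $y$. Suppose $\operatorname{Cov}(y\mid\mathcal F)$ has at least $\delta n$ eigenvalues no smaller than $s^2$, where $0<s\le1/2$. Let $S(y)=\sum_i\I(y_i>a_i)$ with $|a_i|\le1$. Then
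\[
\E\big|\E(e^{\mathrm itS(y)}\mid\mathcal F)\big|\le Ce^{-cnst^2},\qquad|t|\le\pi,
\]
where $c$ and $C$ depend only on $\delta$.
\end{lemma}

\begin{proof}
Let $P$ project onto the span of the corresponding eigenvectors. We may write $y=y^0+\xi$, where $\xi\sim N(0,s^2P)$ is independent of $(y^0,\mathcal F)$. Let $\xi'$ be an independent copy of $\xi$. By Jensen's inequality, the square of the left side is at most
\begin{equation}\label{eq:square}
\E\exp\big[\mathrm it\{S(y^0+\xi)-S(y^0+\xi')\}\big].
\end{equation}
The half difference of the two arguments is $(\xi-\xi')/2=s\omega/\sqrt2$, with $\omega\sim N(0,P)$. It is independent of their midpoint, whose covariance is $R-s^2P/2\succeq I/4$. We can therefore write the midpoint as $x+\zeta/2$, where $\zeta\sim N(0,I)$ is independent of $(x,\omega)$.

Given $(x,\omega)$, the difference of counts is $\sum_i\sign(\omega_i)B_i$. The $B_i$ are independent Bernoulli variables with means
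\[
\nu_i=\Pr\big(|x_i+\zeta_i/2-a_i|<s|\omega_i|/\sqrt2\ \big|\ x,\omega\big).
\]
Its conditional characteristic function has modulus at most $\exp\{-(1-\cos t)\sum_i\nu_i(1-\nu_i)\}$.

Now $\E\|\omega\|_1=\sqrt{2/\pi}\sum_i\sqrt{P_{ii}}\ge\sqrt{2/\pi}\,\delta n$. By Gaussian concentration, outside an event of probability $Ce^{-cn}$,
\[
\|\omega\|_1\ge\delta n/2,\qquad\|\omega\|^2\le4n,\qquad\|x\|^2\le4n.
\]
By Cauchy--Schwarz, at least $\delta^2n/64$ indices then have $|\omega_i|\ge\delta/4$. At most $\delta^2n/128$ indices have $\max(|\omega_i|,|x_i|)>32/\delta$. Each index in the first set but not the second has $\nu_i\ge cs$ and $1-\nu_i\ge c$. So \eqref{eq:square} is at most $e^{-cnst^2}+Ce^{-cn}$, which proves the lemma.
\end{proof}

The next inequality compares the gain in the probability of equal counts with the prior cost of aligning two data sets.

\begin{lemma}\label{lem:scalar}
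Let $\Psi(x)=x/(1+x)-\frac12\log(1-x^2)$ on $[0,1)$. For all $q_1,\dots,q_n\in[0,1)$,
\[
\Psi\Big(\frac1n\sum_ir(q_i)\Big)\le-\frac1{4n}\sum_i\log(1-q_i^2).
\]
\end{lemma}

\begin{proof}
Define the convex function $H$ by $H(x)=2x$ for $x\le1/2$ and $H(x)=1-\log\{2(1-x)\}$ for $x\ge1/2$. We have $2\Psi\le H$. For $x\le1/2$, this follows from $-\log(1-x^2)\le x^2/(1-x^2)\le2x^2/(1+x)$. For $x\ge1/2$, it holds because $2x/(1+x)-\log(1+x)$ increases to $1-\log2$ on $[0,1]$. By Jensen's inequality, it remains to show that
\begin{equation}\label{eq:H}
H(r(q))\le-\tfrac12\log(1-q^2).
\end{equation}
Put $a=\pi/2-1=0.5707\ldots$.

Suppose $r(q)\le1/2$, and write $q=\sin\psi$. Then $\psi-\sin\psi\le a/2$, which forces $\psi\le5/4$. In this range $\psi-\sin\psi\le\psi^3/6-\psi^5/125$, and so $2r(q)\le0.585\psi^3-0.028\psi^5$. Also $-\log\cos\psi\ge\psi^2/2+\psi^4/12+\psi^6/45$. The right side of \eqref{eq:H} minus the left side is thus at least
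\[
\psi^2\Big(\frac12-0.585\psi+\frac{\psi^2}{12}+0.028\psi^3+\frac{\psi^4}{45}\Big).
\]
The polynomial in parentheses is convex for $\psi\ge0$. At $5/4$ its derivative is below $-0.07$ and its value is above $0.007$. It is therefore positive on $[0,5/4]$.

Suppose $r(q)\ge1/2$, and write $q=\cos\psi$. Then $a\{1-r(q)\}=\psi-1+\cos\psi\le a/2$, which forces $\psi\le0.4$. Hence
\[
\frac{a\{1-r(q)\}}{\sin\psi}\ge1-\tan(\psi/2)>0.79>\frac{ae}{2}.
\]
This gives $2\{1-r(q)\}\ge e\sin\psi$, which is \eqref{eq:H}.
\end{proof}

We now combine these lemmas. Fix a $1/n$-net of the unit ball of $\R^p$ with at most $(3n)^p=e^{o(np)}$ points. Let $\widehat\ell(Z)$ be a point of the net nearest to $\ell_W$. For a hyperplane $(u,b)$ with count $S$ and standardized count $F$, put
\[
T=\frac{F-\sqrt p\,u^\top\widehat\ell(Z)}{\sqrt v},\qquad h=\frac2{\sqrt{nv}}.
\]
A unit change in $S$ changes $T$ by $h$. Primes denote the same quantities for a second data set $Z'$.

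Let $P_Z$ project onto the span of $w_1,\dots,w_n$ and $\widehat\ell(Z)$. Define
\[
\Sigma=W'(I-P_Z)W'^\top,\qquad q_i=\|P_Zw_i'\|,\qquad\Lambda(Z,Z')=-\frac1{2n}\log\det\Sigma.
\]
The quantity $\Lambda$ measures how closely the two data sets are aligned. By Hadamard's inequality,
\begin{equation}\label{eq:hadamard}
\Lambda\ge-\frac1{2n}\sum_i\log(1-q_i^2)\ge\frac1{2n}\sum_iq_i^2.
\end{equation}

\begin{lemma}\label{lem:collision}
Fix $\delta\in(0,1/4]$ and $A>0$. For $\theta\in[0,1/2]$, let $\chi_\theta(x)=\exp[\theta\{\min(x^2,A)-1\}]$ and
\[
J_\theta(Z,Z',b)=\frac{\sqrt{2\pi e}}{h}\,\E_u\big[\I(S=S')\chi_\theta(T)\big].
\]
For typical $Z,Z'$ with $\widehat\ell(Z)=\widehat\ell(Z')$, there is $\theta=\theta(Z,Z')\in[0,1/2]$ such that
\[
\log J_\theta(Z,Z',b)\le\frac{\Lambda(Z,Z')}{2(1-2\delta)}+o(1).
\]
The error is uniform over all such pairs and all $|b|\le\beta$.
\end{lemma}

\begin{proof}
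We may assume $\det\Sigma>0$. The integrand is nonnegative and depends on a projection of $u$ of dimension at most $2n+1$. By Lemma \ref{lem:gauss}(a), we may replace $\sqrt p\,u$ by $\gamma$. Since $T-T'=h(S-S')$, Fourier inversion on the integers gives
\begin{equation}\label{eq:fourier}
J_\theta=\frac{\sqrt{2\pi e}}{2\pi}\int_{-\pi/h}^{\pi/h}\E\big[e^{\mathrm it(T-T')}\chi_\theta(T)\big]\,dt.
\end{equation}
Let $s^2$ be the smaller of $1/4$ and the $\lceil\delta n\rceil$-th largest eigenvalue of $\Sigma$. Both $S$ and $T$ are functions of $P_Z\gamma$, and $\operatorname{Cov}(W'\gamma\mid P_Z\gamma)=\Sigma$. Apply Lemma \ref{lem:cf} to $S'$ and use $nh^2=4/v$. The integrand in \eqref{eq:fourier} then has modulus at most
\begin{equation}\label{eq:dom}
C\|\chi_\theta\|_\infty e^{-cst^2}.
\end{equation}
In particular $J_0\le C_\delta s^{-1/2}$. Choose a constant $s_0\in(0,1/2)$ with $C_\delta\le s_0^{-\delta/2}$.

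\emph{Case 1: $s<s_0$.} Take $\theta=0$, so that $\log J_0\le\frac{1+\delta}2\log(1/s)$. At least $(1-\delta)n$ eigenvalues of $\Sigma$ are at most $s^2$, and all are at most $1+\varepsilon_n$. Hence $\Lambda\ge(1-\delta)\log(1/s)-\varepsilon_n$. The claim follows from $(1+\delta)(1-2\delta)\le1-\delta$.

\emph{Case 2: $s\ge s_0$.} Write $\rho=\rho(W,W')$ and $\bar r=n^{-1}\sum_ir(q_i)$. We have $|w_j^\top w_i'|\le q_i$ and $\sum_j(w_j^\top w_i')^2\le(1+\varepsilon_n)q_i^2$. So $\sum_j|w_j^\top w_i'|^k\le(1+\varepsilon_n)q_i^k$ for all $k\ge2$, and the power series of $r$ gives
\begin{equation}\label{eq:rho}
\rho\le(1+\varepsilon_n)\bar r,\qquad
\bar r\le\frac1n\sum_iq_i^2=1-\frac{\operatorname{tr}\Sigma}n\le1-\delta s_0^2.
\end{equation}
Take $\theta=(1-\rho_+)/\{2(1+\rho_+)\}$. We claim that $\log J_\theta\le\Psi(\rho_+)+o(1)$ uniformly.

It suffices to check this along any sequence of pairs and offsets for which $\rho$ converges, say to $\rho_*\in[-1,1)$. Let $\theta_*$ be the limit of $\theta$. By Lemma \ref{lem:gauss}(b), both $T-g_W$ and $T'-g_{W'}$ tend to zero in $L^2$. By Lemma \ref{lem:gauss}(c) and the Cram\'er--Wold device, $(T,T')$ converges to a standard normal pair with correlation $\rho_*$. In that pair, the difference and the average are independent, with variances $2(1-\rho_*)$ and $(1+\rho_*)/2$. The bound \eqref{eq:dom} justifies dominated convergence in \eqref{eq:fourier} and Fourier inversion of the limit. With $\zeta\sim N(0,1)$, we obtain
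\[
\lim J_\theta=\frac{\sqrt{2\pi e}}{\sqrt{4\pi(1-\rho_*)}}\,\E\chi_{\theta_*}\Big(\zeta\sqrt{\tfrac{1+\rho_*}2}\Big)
\le\frac{e^{1/2-\theta_*}}{\sqrt{2(1-\rho_*)\{1-\theta_*(1+\rho_*)\}}}.
\]
The right side equals $e^{\Psi(\rho_*)}$ if $\rho_*\ge0$, and equals $1/(1-\rho_*)\le1$ otherwise. This proves the claim.

Finally, $\Psi$ is increasing and is uniformly continuous away from $1$. By \eqref{eq:rho}, Lemma \ref{lem:scalar} and \eqref{eq:hadamard},
\[
\Psi(\rho_+)\le\Psi(\bar r)+o(1)\le\Lambda/2+o(1).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:count}, Part 1}

Additional hyperplanes can only help the center, so assume $M=\lfloor\alpha np\rfloor$ with $1\le\alpha<2$. Append to $\Xi$ the point $\widehat\ell(Z)$ and, for each $i$, the index of the best vector $e_i\in\mathcal L$. Then $\Xi$ still takes $e^{o(np)}$ values.

Let $\mathcal O=(U,V,S,\Xi)$, and let $Z'$ be a conditionally independent copy of $Z$ given $\mathcal O$. Its conditional law is the prior restricted to the data sets that give the same $(S,\Xi)$. Let $\Pi$ be the prior probability of that set. Marginally $Z'$ has the prior law, so it is typical with probability tending to one. We show that $\Lambda(Z,Z')\to0$ in probability.

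Choose $\delta\in(0,1/4]$ so that $\kappa:=1-\alpha/\{2(1-2\delta)\}>0$. Fix $\lambda\in(0,1)$ and put $\eta=\kappa\lambda/12$. Choose $A$ with $\E\min(\zeta^2,A)>1-\eta$ for $\zeta\sim N(0,1)$.

\emph{Step 1: a likely event.} Given a typical $Z$, the variables $T_1,\dots,T_M$ are independent. By Lemma \ref{lem:gauss}, uniformly in $m$, they converge in law to $N(0,1)$ and satisfy $\E T_m^2\le1+o(1)$. Also $\E T_m^4\le Cn$, because $|F_m|\le2\sqrt n$ and $\E F_m^2\le C$. Since $M/n\to\infty$, Chebyshev's inequality shows that, with probability tending to one,
\begin{equation}\label{eq:lln}
\frac1M\sum_mT_m^2\le1+\eta,\qquad\frac1M\sum_m\min(T_m^2,A)\ge1-\eta.
\end{equation}

Given $(U,V)$, each $T_m$ is a function of $(S_m,\Xi)$. For fixed $\Xi$, it ranges over a lattice of spacing $h$, on which $h\varphi$ sums to at most $1+h$. Summing over the possible values of $(S,\Xi)$ gives
\[
\Pr\Big\{\Pi<e^{-\eta M/2}\prod_mh\varphi(T_m)\Big\}\le e^{-\eta M/2}e^{o(np)}(1+h)^M\to0.
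\]
Let $\mathcal G$ be the event that $Z$ and $Z'$ are typical, that \eqref{eq:lln} holds, and that
\begin{equation}\label{eq:Pi}
\Pi\ge e^{-\eta M}\big(h/\sqrt{2\pi e}\big)^M.
\end{equation}
We have shown that $\Pr(\mathcal G)\to1$.

\emph{Step 2: the prior cost of alignment.} Let $\E_0$ denote expectation when $Z$ and $Z'$ are independent draws from the prior. By Gram--Schmidt, $\det\Sigma=\prod_id_i^2$, where $d_i$ is the distance from $w_i'$ to the span of the range of $P_Z$ and $w_1',\dots,w_{i-1}'$. This span has dimension $k\in[n,2n]$. Given $Z$ and the earlier rows, $d_i^2$ has the $\mathrm{Beta}((p-k)/2,k/2)$ law. The conditional mean of $d_i^{-(p-2n-1)}$ is therefore
\[
\frac{B((2n+1-k)/2,\,k/2)}{B((p-k)/2,\,k/2)}\le e^{o(p)}.
\]
Here the numerator is at most $\pi$, and the denominator is $e^{-o(p)}$ by Stirling's formula and $k=o(p)$. Multiplying over $i$ gives
\begin{equation}\label{eq:prior}
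\E_0\exp\{n(p-2n-1)\Lambda\}\le e^{o(np)}.
\end{equation}

\emph{Step 3: aligned data sets have little posterior mass.} With respect to independent draws of $Z$, $Z'$ and $(U,V)$, the actual joint law has density $\I(S=S',\,\Xi=\Xi')/\Pi$. On $\mathcal G$, we bound $1/\Pi$ by \eqref{eq:Pi}. By \eqref{eq:lln}, we also have $1\le e^{\eta M}\prod_m\chi_\theta(T_m)$ for every $\theta\in[0,1/2]$. Of the constraint $\Xi=\Xi'$ we keep only $\widehat\ell(Z)=\widehat\ell(Z')$.

Let $\mathcal B$ be the set of typical pairs that satisfy this constraint and have $\Lambda\ge\lambda$. Integrating over the independent normals and applying Lemma \ref{lem:collision}, we get
\begin{align*}
\Pr(\mathcal G,\ \Lambda\ge\lambda)
&\le e^{2\eta M}\,\E_0\Big[\I_{\mathcal B}\prod_mJ_{\theta(Z,Z')}(Z,Z',b_m)\Big]\\
&\le e^{4\eta np+o(np)}\,\E_0\big[\I(\Lambda\ge\lambda)\,e^{(1-\kappa)np\Lambda}\big]\\
&\le\exp\{(4\eta-\kappa\lambda+o(1))np\}\to0.
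\end{align*}
The last inequality uses \eqref{eq:prior}. Hence $\Lambda\to0$ in probability.

\emph{Step 4: conclusion.} Since $|w_i^\top w_i'|\le q_i\le1$, \eqref{eq:hadamard} gives $n^{-1}\sum_i\E(w_i^\top w_i')^2\to0$. Let $C_i=\E(w_iw_i^\top\mid\mathcal O)$. Conditional independence gives $\E(w_i^\top w_i')^2=\E\|C_i\|_F^2$. As $e_i$ is a function of $\mathcal O$,
\[
\frac1n\sum_i\E(e_i^\top w_i)^2=\frac1n\sum_i\E\,e_i^\top C_ie_i\le\Big(\frac1n\sum_i\E\|C_i\|_F^2\Big)^{1/2}\to0.
\]
This is the statement about lists. For the loss, take $\mathcal L$ to be the directions of the rows of $\widehat Z$, assigning any direction to a zero row. Then use $\|\widehat z-z\|^2\ge\|z\|^2\{1-\cos^2\angle(\widehat z,z)\}$ and typicality. \qed

\section{Proof of Theorem \ref{thm:font}}

\emph{Structure of the local fits.} Put $R_0=2\sqrt p$. Let $\mathcal E$ be the event that every record is within $R_0$ of its class mean. Its complement has probability at most $Ne^{-p/2}\to0$.

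Work on $\mathcal E$, at a site with $n'$ subjects per class. The optimal K-means cost with $K$ or $K+1$ centers is at most $Kn'R_0^2$. So each class has a subject within $\sqrt KR_0$ of a center, and every subject is within $(\sqrt K+2)R_0$ of its nearest center. If a cluster contained subjects of two classes, their means would be within $(2\sqrt K+6)R_0\le16\sqrt{Kp}$, a contradiction.

Thus, in both designs, site $m$ splits exactly one class $k_m$. In the large-sites design, this is the class whose optimal split lowers the cost most. Every center lies within $R_0$ of the mean of its class, so subjects at all sites are assigned to centers of their own class. Two centers belong to the same class exactly when they are within $2R_0$ of each other.

Outside $\mathcal E$, define the splits by the same rules applied to the true classes. This changes the released data only with probability $o(1)$. Order the two centers of each split at random, and define $(u_m,b_m)$ by \eqref{eq:ub}. By symmetry the $k_m$ are independent and uniform. The number $M_k$ of sites that split class $k$ is therefore $\mathrm{Binomial}(M,1/K)$.

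Rotating all residuals of site $m$ preserves their law, leaves $(k_m,b_m)$ unchanged and rotates $u_m$. Hence, given all the pairs $(k_m,b_m)$, the $u_m$ are independent uniform vectors, independent of the target's records. For each class we obtain the count model with $M_k$ hyperplanes.

\emph{The offsets vanish.} In the equal-sites design, the midpoint of a split is the sample mean of the class. The normal depends only on the centered sample and the random ordering, so it is independent of that mean. Thus $b_m\sim N(0,1/n)$, and $\max_m|b_m|=o_P(1)$ because $\log N=o(n)$.

In the large-sites design, let $G$ be the $n'\times p$ residual matrix of one class at one site. For a subset $A$ of size $j=\nu n'$, with $0<j<n'$, define the unit vector $a_A=(1_A-\nu1)/\sqrt{n'\nu(1-\nu)}$. Splitting off $A$ lowers the cost by
\[
\|G^\top a_A\|^2=n'\nu(1-\nu)\|c^+-c^-\|^2.
\]
Put $\Gamma_j=\max_{|A|=j}\|G^\top a_A\|$. The Chevet--Gordon inequality \cite{gordon} gives $\E\Gamma_j\le\sqrt p+\E\max_{|A|=j}a_A^\top\zeta$, where $\zeta\sim N(0,I_{n'})$. Let $\bar\Phi(t)=\nu$. Then
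\[
\E\max_{|A|=j}\sum_{i\in A}\zeta_i\le jt+n'\E(\zeta_1-t)_+=n'\varphi(t).
\]
Comparing the Gaussian measure of a centered square with that of the disc of equal area gives P\'olya's bound $4\nu(1-\nu)\ge e^{-2t^2/\pi}$. Therefore
\[
\E\Gamma_j\le\sqrt p+\sqrt{2n'/\pi}\;e^{-(1/2-1/\pi)t^2}.
\]
On the other hand, splitting at the sample mean of the first coordinate shows that $\E\max_j\Gamma_j\ge\sqrt{2(n'-1)/\pi}$.

Each $\Gamma_j$, and their maximum, is a $1$-Lipschitz function of $G$. With probability $1-O(Ne^{-p/2})$, all of them, over all sites and classes, lie within $\sqrt p$ of their means. Since $p/n'\to0$, every optimal split then has $t\to0$, $\nu\to1/2$ and $\|c^+-c^-\|=O(1)$, uniformly. Its midpoint is
\[
\frac{c^++c^-}2=\bar X+\Big(\frac12-\nu\Big)(c^+-c^-),
\]
where $\bar X$ is the sample mean of the class. With probability tending to one, every such $\bar X$ is within $2\sqrt{p/n'}$ of its class mean. So the midpoints converge uniformly to the class means, and $\max_m|b_m|=o_P(1)$.

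Theorem \ref{thm:count} holds for every deterministic sequence of vanishing offsets. We may therefore apply it conditionally on the pairs $(k_m,b_m)$.

\emph{Part 1.} Fix a class $k$. With probability tending to one, $M_k\le(2-\eta/2)np$. Let $V$ contain all records except the target's records of class $k$, together with all auxiliary randomness. Let $\Xi$ contain the target's encoded model and its table under that model. On $\mathcal E$, everything available to the center is a function of $(U,V,S,\Xi)$. Apply Theorem \ref{thm:count}, Part 1, to the list of the $n_0$ directions of $\widehat X_j-\mu_k$. Under every matching, the average squared error in class $k$ is at least $(1-o_P(1))p$. Averaging over the $K$ classes proves the claim.

\emph{Part 2.} With probability tending to one, $M_k\ge(2+\eta/2)np$ for every $k$. The center groups the broadcast centers into classes by distance. It estimates $\mu_k$ by the average $\widehat\mu_k$ of the $M_k$ midpoints. In the large-sites design, we showed that $\|\widehat\mu_k-\mu_k\|=o_P(1)$. In the equal-sites design the same holds, because the conditional mean squared error is $p/(nM_k)$.

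The center computes offsets from \eqref{eq:ub} with $\widehat\mu_k$ in place of $\mu_k$, and uses them to standardize the counts. Since $2\varphi\le1$,
\[
\frac1{M_k}\sum_{m:k_m=k}(\widehat F_m-F_m)^2
\le n\|\widehat\mu_k-\mu_k\|^2\,\Big\|\frac1{M_k}\sum_{m:k_m=k}u_mu_m^\top\Big\|=o_P(n/p),
\]
where the operator norm is $O_P(1/p)$ because $M_k\ge p$. Perturbing the tables with root mean square $o(\sqrt{n_0})$ keeps the left side $o_P(1)$. Theorem \ref{thm:count}, Part 2, now recovers the residuals of each class. Adding $\widehat\mu_k$ recovers the records with loss $o_P(1)$. \qed

\begin{thebibliography}{99}
\bibitem{duan} R. Duan, X. Xiong, J. Liu, K. P. Liao and T. Cai. Federated one-shot ensemble clustering. arXiv:2409.08396, 2024.
\bibitem{dn} I. Dinur and K. Nissim. Revealing information while preserving privacy. \emph{PODS}, 2003.
\bibitem{krsu} S. P. Kasiviswanathan, M. Rudelson, A. Smith and J. Ullman. The price of privately releasing contingency tables and the spectra of random matrices with correlated rows. \emph{STOC}, 2010.
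\bibitem{dick} T. Dick, C. Dwork, M. Kearns, T. Liu, A. Roth, G. Vietri and Z. S. Wu. Confidence-ranked reconstruction of census microdata from published statistics. \emph{PNAS}, 120, 2023.
\bibitem{park} H. Park, D. Klabjan, M. W. Braun, X. Li and B. Ananthanarayanan. Fed-BRDECS: Privacy-preserving and heterogeneity-aware federated deep embedded clustering. arXiv:2610.07399, 2026.
\bibitem{belucci} B. Belucci, K. Lounici, V. R. Kostic and K. Meziani. VertCoHiRF: Decentralized vertical clustering beyond k-means. arXiv:2602.07279, 2026.
\bibitem{jacques} L. Jacques, J. N. Laska, P. T. Boufounos and R. G. Baraniuk. Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. \emph{IEEE Trans. Inform. Theory}, 59, 2013.
\bibitem{pv} Y. Plan and R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach. \emph{IEEE Trans. Inform. Theory}, 59, 2013.
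\bibitem{schwarze} H. Schwarze. Learning a rule in a multilayer neural network. \emph{J. Phys. A}, 26, 1993.
\bibitem{aubin} B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris and L. Zdeborov\'a. The committee machine: Computational to statistical gaps in learning a two-layers neural network. \emph{NeurIPS}, 2018.
\bibitem{barbier} J. Barbier, F. Camilli, M.-T. Nguyen, M. Pastore and R. Skerk. Statistical mechanics of extensive-width Bayesian neural networks near interpolation. arXiv preprint, 2025.
\bibitem{rxz} G. Reeves, J. Xu and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. \emph{COLT}, 2019.
\bibitem{nwz} J. Niles-Weed and I. Zadik. It was ``all'' for ``nothing'': Sharp phase transitions for noiseless discrete channels. \emph{COLT}, 2021.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{df} P. Diaconis and D. Freedman. A dozen de Finetti-style results in search of a theory. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 23, 1987.
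\bibitem{chatterjee} S. Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields}, 143, 2009.
\bibitem{gordon} Y. Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.}, 50, 1985.
\end{thebibliography}

\end{document}
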